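# The MAP Entropy of Multi-Edge Generalized LDPC Ensembles over Binary Memoryless Symmetric Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine the asymptotic conditional entropy, and hence the maximum a posteriori (MAP) threshold, of generalized low-density parity-check (GLDPC) ensembles. The ensembles have finitely many node and edge types, arbitrary binary linear component codes of fixed length, and uniformly random connections within each edge type. For every binary memoryless symmetric (BMS) channel, we prove that the normalized conditional entropy converges to the largest Bethe entropy of a fixed point of density evolution. No convexity, parity or large-degree condition is needed. The result covers irregular, protograph, punctured and doubly-generalized ensembles. The lower bound follows from a maximum principle that replaces the convexity assumption of the interpolation method. For the ensembles of Liu, Olmos and Koch over the erasure channel, the formula reduces to a maximization over one real variable.

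## I. Introduction

GLDPC codes, due to Tanner [1], replace single parity-check (SPC) nodes by stronger component codes. Liu, Olmos and Koch [2] fixed a $(J,K)$-regular base graph, turned a fraction $\nu$ of its checks into generalized constraint (GC) nodes, and computed the peeling threshold over the binary erasure channel (BEC). They found that the gap to capacity is smallest at some $\nu<1$. For example, the $(2,7)$ ensemble with Hamming codes at all checks has threshold $0.7025$, while its rate would allow $0.857$. How much of such a loss belongs to the code, and how much to the decoder? The answer is given by the MAP threshold, or more completely by the conditional entropy of the codeword given the channel output.

The cavity method predicts this entropy, and the prediction has been proved in special cases. Over the BEC, Méasson, Montanari and Urbanke [3] bounded the MAP threshold of LDPC ensembles and gave a sufficient condition for tightness. The rank formula of Coja-Oghlan *et al.* [4] settles erasures for SPC nodes and one edge type. For general channels, the area theorem [5] gives a one-sided bound, which has been applied to GLDPC codes [6], [7]. Interpolation gives a one-sided bound under conditions on the check degrees or the channel [8], [9]. Exact results are known for a class of regular ensembles with even check degree [10], and for factor graphs whose constraints satisfy a convexity condition [11], [12].

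That condition gives a sign to the error term of the interpolation. It is not available for arbitrary component codes, or for edges that join nodes of different types, as in a protograph. For such nonconvex models, Mourrat [13] introduced a comparison with a Hamilton–Jacobi equation. In the sparse stochastic block model, Dominguez and Mourrat obtained a one-sided bound in this way [14]. They also represented the limit, assuming it exists, by a critical point of the Bethe functional [15]. The remaining question is which critical point is selected. For dense tensor models it is answered by a convexity property of the free energy [16].

In this paper we answer it for binary sparse-graph codes over BMS channels. For every multi-edge ensemble with finitely many types and component codes of fixed length, the limit exists and is the largest Bethe entropy of a density evolution (DE) fixed point. To our knowledge this was open for general GLDPC and protograph ensembles, even over the BEC.

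The new step concerns how this largest value reacts when the graph changes. Adding side information, or cutting an edge, pushes all messages in the same direction in the degradation order. Along such monotone trajectories DE increases the Bethe entropy, a property used for spatially coupled codes by Kumar *et al.* [17]. This yields one-sided derivative bounds for the largest value, and we show that they suffice for a maximum principle in the spirit of [13], [14]. The other tools are established ones: pinning [18], [11], concentration under a small perturbation [19], and the Aizenman–Sims–Starr scheme [20] as used in [4], [11].

Section II defines the ensembles, and Section III describes DE and the Bethe entropy. Section IV states the main theorem. Sections V and VI evaluate it for the ensembles of [2], and Section VII concludes. The proof of the theorem occupies the appendices.

## II. GLDPC Ensembles

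### A. Degree distribution

We use normal graphs [21], in which variable and constraint nodes are treated alike. Every node has *sockets*, and every edge joins two sockets.

There are finitely many socket types $\alpha$, grouped into pairs $e=\{\alpha,\bar\alpha\}$ with $\bar\alpha\neq\alpha$. These pairs are the edge types. There are also finitely many node types $v$. Type $v$ has a positive integer multiplicity $c_v$, sockets of types $\alpha(v,1),\dots,\alpha(v,d_v)$, and a binary linear component code $C_v$. This code has one coordinate for each socket and any fixed number of further *transmitted* coordinates. We require
$$m_\alpha:=\sum_{(v,i):\,\alpha(v,i)=\alpha}c_v=m_{\bar\alpha}>0,$$
and write $m_e$ for the common value.

The random graph $G_N$ has $Nc_v$ nodes of type $v$. For each $e$, the sockets of types $\alpha$ and $\bar\alpha$ are joined by an independent, uniformly random bijection. A *configuration* assigns a word of its component code to every node, so that the two ends of every edge agree.

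The ensemble $\mathcal C_{J,K,\nu}$ of [2], with $\nu$ rational, has one edge type. Its variable nodes are repetition codes with one transmitted coordinate, and its constraint nodes have none. A protograph ensemble has one type for each node and each edge of the protograph. Punctured variable nodes have no transmitted coordinate.

### B. The conditional entropy

Let $W$ be a uniformly random configuration. Each transmitted coordinate passes through a BMS channel, which may depend on the node type and on the coordinate. With $Y$ the output, put
$$H_N=H(W\mid Y),$$
computed in bits for the given graph. Thus $H_N$ is a function of $G_N$.

## III. Density Evolution over BMS Channels

### A. Densities

We identify a BMS channel with a probability measure $a$ on $[0,1]$, called its *density*. On input $x$, the channel draws $D\sim a$ and outputs $(D,x\oplus Z)$, where $\Pr(Z=1\mid D)=(1-D)/2$. The useless and perfect channels are $\delta_0$ and $\delta_1$. Erasure channels are the densities supported on $\{0,1\}$. Let $h_2$ be the binary entropy function, and set
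$$H(a)=\int h_2\Big(\frac{1-D}2\Big)da,\qquad M_k(a)=\int D^{2k}da,$$
$$\langle a,b\rangle=\iint\Big[1-h_2\Big(\frac{1-DD'}2\Big)\Big]da\,db=\sum_{k\ge1}\frac{M_k(a)M_k(b)}{2k(2k-1)\ln2}.\tag{1}$$
The form (1) extends to signed measures. The distance $\|a-b\|=\langle a-b,a-b\rangle^{1/2}$ is at most one and metrizes weak convergence. Hence the densities form a compact space.

Write $a\preceq b$ if $a$ is degraded with respect to $b$. Equivalently, $\int\varphi\,da\le\int\varphi\,db$ for all nondecreasing convex $\varphi$ [22, Ch. 4]. This order is preserved by mixtures, and it orders all the moments $M_k$. Therefore
$$a\preceq b\ \text{ and }\ a'\preceq b'\quad\Longrightarrow\quad\langle b-a,b'-a'\rangle\ge0.\tag{2}$$

### B. The Bethe entropy

Draw a uniform word $W_v$ from $C_v$, with socket bits $X_1,\dots,X_{d_v}$ and channel output $Y_v$. Given a vector $a=(a_\alpha)$ of densities, observe each $X_i$ through $a_{\alpha(v,i)}$, obtaining $(D_i,O_i)$.

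Let $T_{v,i}(a)$ be the law of $|\mathbb E[(-1)^{X_i}\mid Y_v,(D_j,O_j)_{j\ne i}]|$. Define
$$T_\alpha(a)=\frac1{m_\alpha}\sum_{(v,i):\,\alpha(v,i)=\alpha}c_vT_{v,i}(a).$$
By Jensen's inequality, $T$ is monotone for $\preceq$. It is also continuous. Indeed, the expectation of a continuous function of the posterior is a sum over the values of the $O_j$, weighted by their probabilities, and each term is continuous in the $D_j$.

Let $\mu_\alpha$ be the density of the messages that leave sockets of type $\alpha$, and put $\tilde\mu_\alpha=\mu_{\bar\alpha}$. Then DE is the map $\mu\mapsto T(\tilde\mu)$. The *Bethe entropy* is
$$P(\mu)=\sum_vc_vH\big(W_v\mid Y_v,(D_i,O_i)_i\big)-\sum_em_eH(\mu_\alpha\circledast\mu_{\bar\alpha}).\tag{3}$$
Here the sockets are observed through $a=\tilde\mu$, and $H(a\circledast b)$ is the conditional entropy of a uniform bit seen through both $a$ and $b$.

An equivalent form is more convenient in the proofs. Let
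$$A(a)=\sum_vc_v\big[d_v-H\big((O_i)_i\mid Y_v,(D_i)_i\big)\big],\qquad B(\mu)=A(\tilde\mu)-\sum_em_e\langle\mu_\alpha,\mu_{\bar\alpha}\rangle .$$
The chain rule gives $H(a\circledast b)=H(a)+H(b)-1+\langle a,b\rangle$. Applying it also to the node terms of (3), we get
$$P(\mu)=B(\mu)+\kappa,\qquad\kappa=\sum_vc_vH(W_v\mid Y_v)-\sum_em_e.\tag{4}$$

Each bracket in $A$ is bounded and multilinear in the densities at its sockets. Revealing $O_i$ last shows that it equals $\langle T_{v,i}(a),\cdot\rangle$, evaluated at the $i$-th density, plus a term that does not involve that density. Hence, for $a^\tau=a+\tau(b-a)$,
$$\frac{d}{d\tau}A(a^\tau)=\sum_\alpha m_\alpha\langle T_\alpha(a^\tau),b_\alpha-a_\alpha\rangle.\tag{5}$$
The second derivative is $O(\max_\alpha\|b_\alpha-a_\alpha\|_{\rm TV}^2)$.

### C. Monotone trajectories

We also need graphs in which only a fraction $t_e$ of the edges of type $e$ is present. The remaining sockets of type $\alpha\in e$ receive side information, described by a nonnegative measure $\sigma_\alpha$ of mass $1-t_e$. Put
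$$a_\alpha(\mu)=t_e\mu_{\bar\alpha}+\sigma_\alpha,\qquad B_{t,\sigma}(\mu)=A(a(\mu))-\sum_em_et_e\langle\mu_\alpha,\mu_{\bar\alpha}\rangle.$$
We call $\mu$ a fixed point for $(t,\sigma)$ if $\mu=T(a(\mu))$.

**Lemma 1.** *Suppose that $T(a(\mu))\succeq\mu$ in all components, or that $T(a(\mu))\preceq\mu$ in all components. Then some fixed point $\mu^\infty$ satisfies $B_{t,\sigma}(\mu^\infty)\ge B_{t,\sigma}(\mu)$.*

*Proof.* Let $\mu'=T(a(\mu))$ and $\mu^\tau=\mu+\tau(\mu'-\mu)$. By (5),
$$\frac d{d\tau}B_{t,\sigma}(\mu^\tau)=\sum_\alpha m_\alpha t_e\big\langle T_\alpha(a(\mu^\tau))-\mu^\tau_\alpha,\ \mu'_{\bar\alpha}-\mu_{\bar\alpha}\big\rangle .$$
If $\mu'\succeq\mu$, then $T(a(\mu^\tau))\succeq\mu'\succeq\mu^\tau$, so every term is nonnegative by (2). If $\mu'\preceq\mu$, all these relations are reversed and the terms are again nonnegative. Now iterate the map. The iterates are monotone, so their moments converge. By continuity the limit is a fixed point with the stated property. ∎

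Starting from $\mu=\delta_0$ shows that fixed points exist. They form a compact set, so $B_{t,\sigma}$ has a maximum $B^*_{t,\sigma}$ over them. We write $B^*$ for the case $t\equiv1$.

## IV. Asymptotic Analysis

**Theorem 2.** *Consider any ensemble and BMS channels as in Section II, and let*
$$P^*=\max\{P(\mu):\ \mu=T(\tilde\mu)\}.$$
*Then $\mathbb EH_N/N\to P^*$. For every $\tau>0$, the probability that $|H_N/N-P^*|>\tau$ is exponentially small in $N$. If all channels are erasure channels, the maximum may be restricted to erasure densities.*

*Proof.* Appendix A proves concentration, Appendix B the lower bound, and Appendix C the upper bound and the last statement. ∎

Write $P^*(\mathsf c)$ for the value when all transmitted coordinates use the channel $\mathsf c$. If $U$ is the transmitted word, then $H(U\mid Y)=H(W\mid Y)-H(W\mid U)$. Theorem 2 therefore gives
$$H(U\mid Y)/N\to P^*(\mathsf c)-P^*(\delta_1).\tag{6}$$
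Taking $\mathsf c=\delta_0$ yields the true dimension of the code, which may differ from the design value.

As in [3], define the MAP threshold of a degraded family of channels as the supremum of the noise levels at which the limit in (6) is zero. It is then the supremum of the levels at which no DE fixed point has Bethe entropy above $P^*(\delta_1)$.

## V. Analysis of the $\mathcal C_{J,K,\nu}$ Ensemble over the BEC

Suppose that the sockets of a constraint node are erased independently with probability $x$. Let $g(x)$ be the probability that a random socket cannot be recovered from the others. Then
$$g(x)=(1-\nu)\big(1-(1-x)^{K-1}\big)+\nu g_c(x),$$
where $g_c$ is the same function for the component code. We assume $J,K\ge2$, and that the component code is nonzero with minimum distance at least two.

**Corollary 3.** *For rational $\nu$, the conditional entropy per bit of $\mathcal C_{J,K,\nu}$ over the BEC$(\epsilon)$ converges to*
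$$\max_{0\le x\le1}\Big[\epsilon\,g(x)^J+J\int_0^xg-Jx\,g(x)\Big].\tag{7}$$
*Consequently,*
$$\epsilon_{\rm MAP}=\min\Big\{1,\ \inf_{0<x\le1}\frac{J\big(xg(x)-\int_0^xg\big)}{g(x)^J}\Big\}.\tag{8}$$

*Proof.* Let $x$ and $y$ be the erasure probabilities of the messages leaving variable and constraint nodes. Per variable node, the variable terms of (3) contribute $\epsilon y^J$ and the edges contribute $-Jxy$. The derivative of the entropy of a node with respect to the erasure probability of one socket is the extrinsic erasure probability of that socket. Hence the constraint nodes contribute $J\int_0^xg$.

Fixed points satisfy $y=g(x)$ and $x=\epsilon y^{J-1}$. The bracket in (7) has derivative $Jg'(x)\big(\epsilon g(x)^{J-1}-x\big)$, and $g'>0$ on $(0,1)$. Its maximum is therefore attained at a fixed point, also when it lies at an endpoint. Theorem 2 gives (7), and (8) is the condition that (7) vanish. ∎

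For $J=2$ and component distance at least three, the ratio in (8) tends to $1/((K-1)(1-\nu))$ as $x\to0$. This is the stability bound used in [2]. Wherever the peeling threshold meets that bound, it equals the MAP threshold.

For the $(7,4)$ Hamming code,
$$g_c(x)=3x^2(1-x)^4+16x^3(1-x)^3+15x^4(1-x)^2+6x^5(1-x)+x^6.$$
With $J=2$ and $\nu=1$, numerical evaluation of (8) gives $\epsilon_{\rm MAP}\approx0.856$, attained near $x=0.843$. This agrees with the upper bound computed in [6], [7]. Since $1-R=6/7\approx0.857$, almost all of the gap quoted in the introduction is due to the peeling decoder.

## VI. Random Puncturing and Doubly-Generalized LDPC Codes

Suppose that each bit is punctured independently with probability $\xi$. Then $H(W\mid Y)$ is given by (7), with $\epsilon$ replaced by $\xi+(1-\xi)\epsilon$.

The doubly-generalized ensemble of [2] has $J=3$. A fraction $\beta$ of its variable nodes transmit two bits $(u_1,u_2)$ and place $(u_1,u_1\oplus u_2,u_2)$ on their sockets. The three nonzero words of such a node survive with probabilities $\epsilon y^2$, $\epsilon y^2$ and $\epsilon^2y^2$. If two survive then all do, which happens with probability $\epsilon^2y^3$. For rational $\beta$, the proof of Corollary 3 thus gives the entropy per variable node as (7), with $\epsilon g(x)^J$ replaced by
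$$(1-\beta)\epsilon y^3+\beta\big(2\epsilon y^2+\epsilon^2y^2-\epsilon^2y^3\big),\qquad y=g(x).$$

## VII. Conclusions and Future Work

For multi-edge ensembles of binary linear component codes of fixed length, DE determines the MAP entropy over every BMS channel: one takes the fixed point of largest Bethe entropy. Outside the BEC this is a maximization over densities, and the theorem does not say which fixed point attains it. It gives neither a rate of convergence nor an efficient decoder. Non-binary alphabets, asymmetric channels and components of growing length are left for future work.

## Appendix A: Partial Graphs

Constants in $O(\cdot)$ depend only on the ensemble and on the number $r$ of test channels introduced below.

### A. Definitions and concentration

A parameter $\theta$ specifies the number of nodes of each type, the number of edges of each type, and, for each $\alpha$, a finite list of densities called *leaves*. In $G(\theta)$, the edges and leaves are attached uniformly at random to distinct sockets of the proper types. The other sockets are *open*, and $o_\alpha(\theta)$ counts those of type $\alpha$.

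Draw a uniform word independently at every node and transmit it. Let $X_s$ be the bit at socket $s$. Edges and leaves are called *links*, and each link shows one bit. An edge $ss'$ shows $X_s\oplus X_{s'}$. A leaf $w$ at $s$ draws $D\sim w$ and shows $X_s\oplus Z$, as in Section III-A.

The *side data* consist of the graph, the channel outputs and the values $D$ at the leaves. Let $\mathcal O$ be the side data together with the link bits. Define
$$\Lambda=\#\text{links}+\log_2\Pr(\text{link bits}\mid\text{side data}),\qquad F(\theta)=\mathbb E\Lambda,$$
where the probability is evaluated at the observed bits.

Adding $k$ links to a given graph changes $\Lambda$ by $k$ plus the logarithm of the conditional probability of $k$ bits. This change has mean in $[0,k]$, and its second moment is bounded in terms of $k$. A node without links does not affect $\Lambda$.

In $G_N$, given the link bits, the words are uniform on a coset of the space of configurations. By channel symmetry their conditional entropy is $H_N$. The chain rule then gives
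$$H_N=\mathbb E[\Lambda\mid G_N]+N\kappa.\tag{9}$$
In view of (4), we must show that $F(G_N)/N\to B^*$.

**Lemma 4.** *If $\theta$ has $O(N)$ nodes, then $\operatorname{Var}\Lambda=O(N)$. Moreover, $\Pr(|H_N-\mathbb EH_N|>\tau N)\le2e^{-c\tau^2N}$ for some $c>0$.*

*Proof.* Given the graph, $\Lambda$ is a function of independent data at the nodes and leaves. Delete one leaf, or all links of one node. The resulting variable does not depend on the corresponding data, and it differs from $\Lambda$ by $O(1)$ in $L^2$. The Efron–Stein inequality bounds the conditional variance by $O(N)$.

The conditional mean changes by $O(1)$ when two sockets of the same type exchange roles. The bounded differences inequality for random permutations gives it sub-Gaussian tails with variance $O(N)$. With (9), both claims follow. ∎

For an open socket $s$, put $D_s=|\mathbb E[(-1)^{X_s}\mid\mathcal O]|$. Let $\pi_\alpha$ be the empirical law of $D_s$ over the open sockets of type $\alpha$, and let $\bar\pi_\alpha(\theta)=\mathbb E\pi_\alpha$.

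Attaching a leaf or an edge to uniformly chosen open sockets produces the random graph with the enlarged parameter. For a leaf $w$ of type $\alpha$, the conditional mean increment of $\Lambda$ is
$$\mathbb E[\Lambda'-\Lambda\mid\mathcal O]=\langle\pi_\alpha,w\rangle.\tag{10}$$

### B. Perturbation

Fix *test channels* $w_0=\delta_1,w_1,\dots,w_r$ and an integer $L$. Let $\theta_z$ be $\theta$ with $z$ additional leaves $w_j$ for every $j$ and every socket type. Call $\theta$ *roomy* if $o_\alpha(\theta)\ge3(r+1)L$ for all $\alpha$. From now on $z$ is uniform on $\{0,\dots,L-1\}$, and we set
$$\tilde F(\theta)=\mathbb E_zF(\theta_z)=F(\theta)+O(L),\qquad\rho_\alpha(\theta)=\mathbb E_z\bar\pi_\alpha(\theta_z).$$
By Jensen's inequality, each $M_k(\bar\pi_\alpha(\theta_z))$ is nondecreasing in $z$.

**Lemma 5.** *Let $\theta$ be roomy. In $G(\theta_z)$, choose uniformly a set $S$ of open sockets with a prescribed number, at most $\ell$, of each type. The following hold as $\ell/L\to0$, uniformly in $\theta$.*

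1. *For fixed $\ell$, the expected total variation distance between the posterior of $X_S$ and the product of its marginals tends to zero.*
2. *Extend the graph by links and by $O(\ell)$ new nodes, so that among the old sockets only those in $S$ receive links. Then the new empirical laws satisfy $\mathbb E\|\pi'_\alpha-\pi_\alpha\|\to0$.*

*Proof.* Let $s$ be a uniform open socket of type $\alpha$ outside $S$. We can extend $G(\theta_z)$ to $G(\theta_{z+\ell})$ so that $S$ receives perfect leaves and $s$ is a uniform open socket of the larger graph. Hence, for each $z$,
$$I(X_s;X_S\mid\mathcal O)\le H(\bar\pi_\alpha(\theta_z))-H(\bar\pi_\alpha(\theta_{z+\ell})),$$
where the choice of sockets is included in the conditioning. The right side telescopes in $z$, so its average is at most $\ell/L$. Part 1 follows from the chain rule and Pinsker's inequality.

In part 2, the new observations depend on the old words only through $X_S$. Pinsker's inequality gives $\mathbb E|D_s'-D_s|=O(\sqrt{\ell/L})$. The two sets of open sockets differ in a fraction $O(\ell/L)$ of their elements. Thus $\pi_\alpha$ and $\pi'_\alpha$ are close in expected Wasserstein distance, and therefore in $\|\cdot\|$. ∎

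## Appendix B: The Lower Bound in Theorem 2

Fix $\eta>0$. Choose $w_1,\dots,w_r$ so that every density is within distance $\eta$ of one of them, and let $L=\lceil N^{3/4}\rceil$. All parameters in this appendix have $Nc_v$ nodes of type $v$. The terms $o(1)$ vanish as $N\to\infty$, uniformly over roomy parameters and over the leaves that we add.

### A. Increments of the true entropy

By (10), adding a leaf $w$ of type $\alpha$ increases $\tilde F$ by exactly $\langle\rho_\alpha(\theta),w\rangle$. For edges we have an inequality. We write $\theta\pm e$ for the parameter with one more or one fewer edge of type $e$.

**Lemma 6.** *If $\theta$ is roomy and has an edge of type $e=\{\alpha,\bar\alpha\}$, then*
$$\tilde F(\theta)-\tilde F(\theta-e)\ge\langle\rho_\alpha(\theta),\rho_{\bar\alpha}(\theta)\rangle-\eta-o(1).$$

*Proof.* Put $\theta'=\theta-e$ and work in $G(\theta'_z)$. We first show that, for each $j$,
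$$\mathbb E\big|\langle\pi_\alpha-\bar\pi_\alpha(\theta'_z),w_j\rangle\big|=o(1).\tag{11}$$

Add $\ell=\lceil N^{2/3}\rceil$ leaves $w_j$ of type $\alpha$, one at a time. Let $\Lambda^{(i)}$ and $\pi^{(i)}$ refer to the graph after $i$ additions. By (10),
$$\Lambda^{(\ell)}-\Lambda^{(0)}-\sum_{i<\ell}\langle\pi_\alpha^{(i)},w_j\rangle$$
is a sum of $\ell$ martingale differences with bounded second moments. It is therefore $O(\sqrt\ell)$ in $L^2$. By Lemma 5, replacing each $\pi^{(i)}$ by $\pi$ costs $o(\ell)$ in $L^1$. By Lemma 4, $\Lambda^{(\ell)}-\Lambda^{(0)}$ is within $O(\sqrt N)=o(\ell)$ in $L^2$ of a function of $z$. So $\langle\pi_\alpha,w_j\rangle$ is within $o(1)$ in $L^1$ of a function of $z$, and hence of its conditional mean given $z$. This proves (11).

Now join uniform open sockets $s,s'$ of types $\alpha,\bar\alpha$. The mean increment of $\Lambda$ is $1-H(X_s\oplus X_{s'}\mid\mathcal O)$. By Lemma 5, this is $\mathbb E\langle\pi_\alpha,\pi_{\bar\alpha}\rangle+o(1)$. The Cauchy–Schwarz inequality and the choice of test channels give
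$$|\langle\pi_\alpha-\bar\pi_\alpha,\pi_{\bar\alpha}\rangle|\le\eta+\max_j|\langle\pi_\alpha-\bar\pi_\alpha,w_j\rangle|.$$
With (11), we obtain
$$\tilde F(\theta)-\tilde F(\theta')\ge\mathbb E_z\langle\bar\pi_\alpha(\theta'_z),\bar\pi_{\bar\alpha}(\theta'_z)\rangle-\eta-o(1).$$

All moments of both densities are nondecreasing in $z$. Chebyshev's sum inequality, applied to each term of (1), shows that the expectation is at least $\langle\rho_\alpha(\theta'),\rho_{\bar\alpha}(\theta')\rangle$. Finally, $\|\rho_\alpha(\theta)-\rho_\alpha(\theta')\|=o(1)$ for every $\alpha$, by Lemma 5. ∎

### B. Increments of the predicted entropy

Given $\theta$, let $t_e$ be its number of edges of type $e$ divided by $Nm_e$. Let $\sigma_\alpha$ be the sum of its leaves of type $\alpha$ and of $o_\alpha(\theta)\delta_0$, divided by $Nm_\alpha$. Put $V(\theta)=NB^*_{t,\sigma}$, and let $\mu$ be a fixed point that attains this value.

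Adding a leaf $w$ of type $\alpha$ changes $a_\alpha(\mu)$ by $(w-\delta_0)/(Nm_\alpha)$, which is an upgrade. Lemma 1 therefore applies to $\mu$ at the new parameter. With (5), it gives
$$V(\theta+\text{leaf})\ge V(\theta)+\langle\mu_\alpha,w\rangle-O(1/N).\tag{12}$$

Removing an edge of type $e$ changes $a_\alpha(\mu)$ by $(\delta_0-\mu_{\bar\alpha})/(Nm_e)$, and likewise for $\bar\alpha$. Both changes are degradations, so Lemma 1 applies again. The node term $NA$ falls by $2\langle\mu_\alpha,\mu_{\bar\alpha}\rangle+O(1/N)$, while the edge term returns $\langle\mu_\alpha,\mu_{\bar\alpha}\rangle$. Hence
$$V(\theta-e)\ge V(\theta)-\langle\mu_\alpha,\mu_{\bar\alpha}\rangle-O(1/N).\tag{13}$$

If $\theta$ has no edges, the nodes are independent, and their leaves are sampled without replacement from $\sigma$. In that case
$$F(\theta)=NA(\sigma)+O(1)=V(\theta)+O(1).\tag{14}$$

### C. The maximum principle

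Let $Q=3(r+1)L$ and $p(o)=2\,((2Q-o)_+)^2/Q$. On roomy parameters, consider the bounded function
$$\Psi(\theta)=V(\theta)-\tilde F(\theta)-2\eta\,\#\text{edges}(\theta)-\sum_\alpha p(o_\alpha(\theta)).$$
Choose $\theta$ with $\Psi(\theta)\ge\sup\Psi-1/N$. Let $\mu$ attain $V(\theta)$, and write $\rho=\rho(\theta)$ and $q_\alpha=p(o_\alpha)-p(o_\alpha+1)$.

We claim that, for every $\alpha$ and every density $w$,
$$\langle\mu_\alpha-\rho_\alpha,w\rangle\le q_\alpha+o(1).\tag{15}$$
If $o_\alpha=Q$, this holds because $q_\alpha\ge1$. Otherwise we may add the leaf $w$ and remain roomy. The penalty then grows by at most $q_\alpha+4/Q$. By (12), $\Psi$ increases by at least $\langle\mu_\alpha-\rho_\alpha,w\rangle-q_\alpha-o(1)$. This increase is at most $1/N$, which proves (15).

Suppose that $\theta$ has an edge of type $e=\{\alpha,\bar\alpha\}$. Apply (15) to $\alpha$ with $w=\mu_{\bar\alpha}$, and to $\bar\alpha$ with $w=\rho_\alpha$. Adding the two inequalities gives
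$$\langle\mu_\alpha,\mu_{\bar\alpha}\rangle-\langle\rho_\alpha,\rho_{\bar\alpha}\rangle\le q_\alpha+q_{\bar\alpha}+o(1).$$
Removing the edge opens one socket of each type. By (13) and Lemma 6,
$$\Psi(\theta-e)-\Psi(\theta)\ge-\langle\mu_\alpha,\mu_{\bar\alpha}\rangle+\langle\rho_\alpha,\rho_{\bar\alpha}\rangle+q_\alpha+q_{\bar\alpha}+\eta-o(1)\ge\eta-o(1).$$
For large $N$ this contradicts the choice of $\theta$. Thus $\theta$ has no edges, and (14) yields $\sup\Psi\le O(L)$.

Finally, let $\theta^\circ$ have $Nm_e-Q$ edges of each type and no leaves. It is roomy, and it is obtained from the full parameter by removing $O(Q)$ edges. Inequality (13) does not require roominess, so $V(\theta^\circ)\ge NB^*-O(Q)$. Adding edges does not decrease $F$, and $\Psi(\theta^\circ)\le O(L)$. Therefore
$$F(G_N)\ge F(\theta^\circ)\ge NB^*-2\eta N\sum_em_e-O(L).$$
Since $\eta$ is arbitrary, $\liminf F(G_N)/N\ge B^*$. ∎

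## Appendix C: The Upper Bound in Theorem 2

We now take $r=0$ and keep $L$ fixed. Here $o(1)$ denotes a term that vanishes when first $N\to\infty$ and then $L\to\infty$. Let $\theta^N$ have $Nc_v$ nodes of each type, $Nm_e-4L$ edges of each type, and no leaves. Let $G=G(\theta^N_z)$, with empirical laws $\pi$.

### A. The increment in $N$

Form $G^-$ from $G$ by adding $m_e$ edges of each type between uniform open sockets. Form $G^+$ from $G$ by adding $c_v$ nodes of each type and joining all their sockets to uniform open sockets of $G$.

Each construction uses a bounded number of open sockets. By Lemma 5, their joint posterior may be replaced by the product of its marginals. Sampling them with replacement instead costs $O(1/L)$. So, with $F$ denoting the mean of $\Lambda$,
$$F(G^+)-F(G)=\mathbb EA(\tilde\pi)+o(1),\qquad F(G^-)-F(G)=\sum_em_e\,\mathbb E\langle\pi_\alpha,\pi_{\bar\alpha}\rangle+o(1).$$

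Write $G^-_N$ for $G^-$ at size $N$, and let $f(N)=F(G^-_N)$. In $G^-_{N+1}$, mark $c_v$ nodes of each type. With probability $1-O(L/N)$, all marked sockets are joined to unmarked nodes. On this event the graph is distributed as $G^+$.

Given any other status of the marked sockets, the unmarked part is a random partial graph whose parameter differs from $\theta^N_z$ by $O(1)$ links. The conditional mean of $\Lambda$ then differs from $F(\theta_z^N)$ by $O(1)$. Consequently $f(N+1)=F(G^+)+O(L/N)$, and
$$f(N+1)-f(N)=\mathbb EB(\pi)+o(1).\tag{16}$$

### B. The empirical laws are nearly fixed

Fix $\alpha$, and let $\Delta(\pi)=\pi_\alpha-T_\alpha(\tilde\pi)$. This is a uniformly continuous function of $\pi$. Let $s$ be a uniform open socket of type $\alpha$. Then
$$\mathbb E\langle\pi_\alpha,\Delta(\pi)\rangle=\mathbb E\langle\delta_{D_s},\Delta(\pi)\rangle.\tag{17}$$

Condition on $s$ being the $i$-th socket of a node of type $v$. With probability $1-O(L/N)$, the other sockets of this node are joined to other nodes. On this event, delete the node and its edges. What remains is a perturbed random partial graph $G'$ whose unperturbed parameter is roomy. The freed sockets are uniform open sockets of $G'$, and the deleted node carries independent data.

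Let $\pi'$ be the empirical laws of $G'$. Part 2 of Lemma 5 gives $\mathbb E\|\pi_\beta-\pi'_\beta\|=o(1)$ for every type $\beta$. The law of $D_s$ depends continuously on the joint posterior of the freed sockets, for the same reason that $T$ is continuous. By part 1 of Lemma 5, given the observations of $G'$, this law is within expected distance $o(1)$ of $T_{v,i}(\tilde\pi')$.

Replace $\pi$ by $\pi'$ in (17), average over $D_s$, and replace $\pi'$ by $\pi$ again. This shows that (17) equals
$$\sum_{(v,i):\,\alpha(v,i)=\alpha}\mathbb E\big[\phi_{v,i}\,\langle T_{v,i}(\tilde\pi),\Delta(\pi)\rangle\big]+o(1).$$
Here $\phi_{v,i}$ is the fraction of the open sockets of type $\alpha$ that are $i$-th sockets of nodes of type $v$. The open sockets form a uniform sample of size at least $3L$, so $\phi_{v,i}=c_v/m_\alpha+o(1)$ in $L^2$. The sum is therefore $\mathbb E\langle T_\alpha(\tilde\pi),\Delta(\pi)\rangle+o(1)$. Subtracting it from the left side of (17) gives
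$$\mathbb E\|\pi_\alpha-T_\alpha(\tilde\pi)\|^2=o(1).\tag{18}$$

### C. Conclusion

By compactness and continuity, for every $\eta>0$ there is a constant $C_\eta$ such that
$$B(\mu)\le B^*+\eta+C_\eta\sum_\alpha\|\mu_\alpha-T_\alpha(\tilde\mu)\|^2\quad\text{for all }\mu.\tag{19}$$
Equations (16), (18) and (19) give $f(N+1)-f(N)\le B^*+\eta+o(1)$. Sum over $N$ and use $f(N)=F(G_N)+O(L)$. Letting $N\to\infty$, then $L\to\infty$, and then $\eta\to0$ yields $\limsup F(G_N)/N\le B^*$.

If all channels are erasure channels, linearity forces $D_s\in\{0,1\}$, so every $\pi_\alpha$ is an erasure density. We may then apply (19) on the compact set of erasure densities, with $B^*$ replaced by the maximum over erasure fixed points. Together with Appendix B, this shows that the two maxima coincide. ∎
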